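# PREDICTION BY AN $L_1$-METHOD IN THE NONLINEAR AUTOREGRESSIVE MODEL WITHOUT EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

Running head: Forecasting without equilibrium

**Abstract** Let $X_{n+1}=F(X_n)+\sigma(X_n)\varepsilon_{n+1}$ be an autoregression in $\mathbb R^d$ whose unknown link $F$ is 1-Lipschitz. The map $F$ need not have a fixed point, and the series may escape to infinity at linear speed. We prove that every such model can be forecast, by a single predictor which is a weighted $L_1$-median. For centered innovations of finite variance and $d\ge2$, the minimax distance to the best $L_1$-forecast, averaged over time, is $n^{-1/(2d+4)}$ up to a logarithmic factor. This is the square root of the stationary rate. For $d=1$ the stationary rate $n^{-1/3}$ survives. A moment of order $p>\max(1,2-2/d)$ suffices for uniform consistency, whereas a moment of order $p<2-2/\lfloor d/2\rfloor$ does not. For $d\ge 2$, no predictor is consistent if a Lipschitz constant larger than 1 is allowed, or if the Lipschitz condition refers to a norm which is not strictly convex.

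**AMS subject classification:** 62M20, 62M10, 62G08, 47H09.

**Key-words and phrases:** nonlinear model, $L_1$-median, unit root, transient Markov chain, nonexpansive map, minimax prediction.

## Introduction

The object of this paper is the model
$$X_{t+1}=F(X_t)+\sigma(X_t)\varepsilon_{t+1},\qquad t\ge0,$$
where $F:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R_+$ are unknown and the $\varepsilon_t$ are independent copies of a random vector $\varepsilon$. If $\alpha_0$ is the $L_1$-median of $\varepsilon$ and $m=F+\sigma\alpha_0$, the best $L_1$-forecast of $X_{t+1}$ is $m(X_t)$. We want to approach it from $X_0,\dots,X_t$.

Cadre and Larramendy-Valverde [4] did this without stationarity or mixing, by means of a kernel $L_1$-median. They assume that the model is stable, meaning that the empirical measures of the series converge. Yet their numerical study stresses unit roots with drift and explosive roots, where this assumption fails. This raises the question of which unstable nonlinear autoregressions can be forecast, and how well.

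Nonparametric methods normally require the series to come back near its present position. This holds for stationary ergodic series (Yakowitz et al. [16]) and for null recurrent chains (Karlsen and Tjøstheim [10]). Li, Tjøstheim and Gao [13] point to transience as the obstacle for multivariate unit roots. The bounds of Ziemann, Sandberg and Matni [17] for contractions of a bounded set diverge as the Lipschitz constant tends to 1. At that boundary, Ghai et al. [9] treat linear systems, and Dogariu, Brahmbhatt and Hazan [7] treat partially observed nonlinear systems which are noiseless and bounded. We know of no published consistency result for a general 1-Lipschitz link with noise and drift.

We prove such a result, find its optimal rate, and show where it stops. The idea is as follows. Call
$$D(x,y)=|x-y|^2-|F(x)-F(y)|^2\ \ge 0$$
the *defect* of $F$. On a typical time window of length $\sqrt n$, the mean defect between points of the series is bounded, although these points may be far apart. We then show that a set with defect at most $r^2$ can be covered by $O((r/\delta)^d)$ ellipsoids, in each of which $F$ is $\delta$-close on that set to an affine map. This count does not depend on the diameter of the set. A weighted $L_1$-median finds the right affine pieces as the data arrive. The lower bound shows that the effective sample size $\sqrt n$ cannot be improved.

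Section 1 contains the hypotheses, the predictor and the results. Section 2 discusses examples and counterexamples. All proofs are in Section 3.

## 1. Notations, hypotheses and main results

### 1.1 Notations and hypotheses

**The model.** We write $|\cdot|$ for the Euclidean norm, $\ell(x)=\min(|x|,1)$, and $\operatorname{sgn}x=x/|x|$, with $\operatorname{sgn}0=0$. After conditioning on $X_0$ and translating, we may take $X_0=0$. Let $\kappa\ge1$, $b>0$ and $s\ge1$.

**(H1)** $|F(x)-F(y)|\le|x-y|$ for all $x,y$, and $|F(0)|\le b$.

**(H2)** $\sigma$ is Borel and $1/\kappa\le\sigma\le\kappa$. The vector $\varepsilon$ is integrable and centered. It has a density which is at most $\kappa$ everywhere, and at least $1/\kappa$ on the ball $B(\alpha_0,1/\kappa)$. Either $\sigma$ is constant or $\alpha_0=0$.

**(H3)** $E|\varepsilon|^2\le\kappa s^2$.

Thus $b$ bounds the first step of the noiseless series, and $s$ measures the size of the outliers. Under (H2), $m-F$ is constant. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $d$ and $\kappa$.

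A *predictor* is a sequence of Borel functions $\hat X_{t+1}$ of $(X_0,\dots,X_t)$. Its risk is
$$R_n=\frac1n\sum_{t=0}^{n-1}E\,\ell\big(\hat X_{t+1}-m(X_t)\big).$$

**Rules.** A *patch* consists of numbers $i,j$ and $\tau\ge0$, two $d\times d$ matrices $M,A$, and two vectors $o,a$. It is *active* at $(t,x)$ if $i\le t<j$ and $|Mx-o|\le1$.

A *rule* $g$ is a finite list of patches. To compute $g(t,x)$, start from $y=0$ and read the list in order. At each active patch, replace $y$ by its projection on the closed ball $B(Ax+a,\tau)$. The final value of $y$ is $g(t,x)$.

For an integer $Z\ge2$, let $\mathbb G_Z=\{u/Z:u\in\mathbb Z,\ |u|\le Z^2\}$. Let $\mathcal G(k,Z)$ be the finite set of rules with $k$ patches and all entries in $\mathbb G_Z$.

**The predictor.** Consider all indices $\gamma=(k,Z,l,g)$ with integers $k\ge1$, $Z,l\ge2$ and $g\in\mathcal G(k,Z)$. Put
$$\eta_\gamma=1/l,\qquad w_0(\gamma)=(kZl)^{-2}/\#\mathcal G(k,Z),\qquad a_t(\gamma)=g(t,X_t),$$
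so that $\sum_\gamma w_0(\gamma)\le1$. Let $\hat X_{t+1}$ be the $L_1$-median of the measure $\sum_\gamma\eta_\gamma w_t(\gamma)\delta_{a_t(\gamma)}$, in the sense of Kemperman [11]. That is, it minimizes
$$\alpha\mapsto\sum_\gamma\eta_\gamma w_t(\gamma)\big(|a_t(\gamma)-\alpha|-|a_t(\gamma)|\big).$$
If there are several minimizers, we take the one of least norm.

Set $u_t(\gamma)=\operatorname{sgn}(a_t(\gamma)-\hat X_{t+1})$ when $a_t(\gamma)\ne\hat X_{t+1}$. By the first-order condition, the remaining $u_t(\gamma)$ can be given a common value of norm at most 1 such that
$$\sum_\gamma\eta_\gamma w_t(\gamma)u_t(\gamma)=0.\tag{1.1}$$
After observing $X_{t+1}$, put
$$w_{t+1}(\gamma)=w_t(\gamma)\Big(1+\eta_\gamma\big\langle u_t(\gamma),\operatorname{sgn}(X_{t+1}-\hat X_{t+1})\big\rangle\Big).$$
We call $\hat X$ the *median predictor*. It depends on $d$ only. Multiplicative updates of this kind come from [5] and [8]. Choosing the forecast so that the total weight cannot grow is the principle of defensive forecasting [15].

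### 1.2 The optimal rate

Let
$$\Delta_n=\frac{s^d}{n}+\frac{b\,s^{d-1}}{\sqrt n}.$$

**Theorem 1.1** *Under (H1)–(H3), the median predictor satisfies, for all $n\ge2$,*
$$R_n\le C\,(\Delta_n\log^2n)^{1/(d+2)}.$$
*If $d=1$, it also satisfies $R_n\le C\big((b+s)n^{-1}\log^2n\big)^{1/3}$.*

**Theorem 1.2** *Let $d\ge2$ and $\sigma=1$.*

*(i) Suppose that $\kappa$ exceeds a constant depending on $d$. For every $s\ge1$ there is a law of $\varepsilon$ satisfying (H2) and (H3) such that, for all $b>0$, $n\ge2$ and every predictor,*
$$\sup_{F\text{ satisfying (H1)}}R_n\ge c\,\min(1,\Delta_n)^{1/(d+2)}.$$

*(ii) Let $\varepsilon$ be standard Gaussian. For every predictor and every $\eta>0$, there is a single 1-Lipschitz map $F$, without fixed point, such that $R_n\ge n^{-1/(2d+4)-\eta}$ for infinitely many $n$.*

**Remark 1.1** For $d\ge2$ the minimax risk is thus known, up to a logarithm, jointly in $n$, $b$ and $s$. The first term of $\Delta_n$ gives Stone's rate [14] for independent data. The second is the price of the drift, and it dominates as soon as $b>s/\sqrt n$. For $d=1$, the proof of (i) gives the lower bound $cn^{-1/3}$.

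**Remark 1.2** It is enough for $F$ to be 1-Lipschitz for some unknown Euclidean norm. One defines the defect with that norm and repeats the proof of Lemma 3.2. Only the constants change, and the predictor is the same.

### 1.3 Robust prediction

The next result allows infinite variance. It also shows that tolerance to outliers decreases with the dimension, whatever the method.

**Theorem 1.3** *Let $1<p<2$.*

*(i) Assume (H2) and $E|\varepsilon|^p<\infty$, with $p>2-2/d$. There is $\beta>0$ such that the median predictor has $R_n=O(n^{-\beta})$, uniformly over the maps satisfying (H1).*

*(ii) Let $d\ge 6$ and $p<2-2/\lfloor d/2\rfloor$. Take $\sigma=1$ and $b=1$. There is a symmetric law of $\varepsilon$, satisfying (H2) for some $\kappa$ and $E|\varepsilon|^p<\infty$, such that*
$$\liminf_n\ \inf_{\text{predictors}}\ \sup_{F\text{ satisfying (H1)}}R_n>0.$$

In Theorems 1.1 and 1.3(i) we have $\sum_jR_{2^j}<\infty$. Since cumulative losses are nondecreasing, we obtain the following.

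**Corollary 1.1** *Under the hypotheses of Theorem 1.1, or under (H1) and those of Theorem 1.3(i), with probability 1,*
$$\frac1n\sum_{t<n}\ell\big(\hat X_{t+1}-F(X_t)-\sigma(X_t)\alpha_0\big)\to0 .$$

**Remark 1.3** Our conclusions are averages over time, whereas [4] obtains convergence in probability along all times for stable models. The exact critical moment between the two bounds of Theorem 1.3 is left open. We make no claim of computational efficiency.

## 2. Examples and counterexamples

### 2.1 Models which are covered

Consider first $X_{t+1}=X_t+10+\varepsilon_{t+1}$ with standard Gaussian noise, which is simulated in [4]. A weighted median of past observations cannot exceed their maximum, so it is not consistent here. The relative error of $1.02\%$ in Table 2.1 of [4] is what a lag of one full step of drift would give at a level near $1000$. For this model the median predictor has risk $O(n^{-1/3}\log^{2/3}n)$.

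Theorem 1.1 and Remark 1.2 also cover the following links, with all ingredients unknown.

- $F(x)=Ax+a$ with $\sup_k\|A^k\|<\infty$. This includes cointegration, seasonal unit roots and linear trends.
- $F(x)=x+a-\nabla\phi(x)$, where $\phi$ is convex with 2-Lipschitz gradient. If $\phi$ depends only on a few linear combinations of the coordinates, this is a nonlinear error correction model with trend.
- $F(x)=\Pi_K(x+a)$, where $\Pi_K$ is the projection on a closed convex set, possibly unbounded.

### 2.2 Models which cannot be forecast

**Theorem 2.1** *Let $d\ge2$ and $\sigma=1$. Let $\mathcal F$ be one of the following classes:*

*(a) the $L$-Lipschitz maps, for a given $L>1$;*

*(b) the maps which are 1-Lipschitz for a given norm that is not strictly convex.*

*There is a nondegenerate centered Gaussian law of $\varepsilon$ such that every predictor has $\limsup_nR_n>0$ for some $F\in\mathcal F$.*

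So the unit root simulated in [4] lies in a nonparametric class which can be forecast, while, for $d\ge2$, the Lipschitz class corresponding to its explosive root $1.02$ cannot. Strict convexity plays a comparable role in the theorem of Kohlberg and Neyman [12] on the escape velocity of noiseless orbits.

## 3. Proofs

We state three lemmas, deduce the theorems from them, and then prove the lemmas. For a rule $g$, write
$$R_n(g)=\frac1n\sum_{t<n}E\,\ell\big(g(t,X_t)-m(X_t)\big).$$

**Lemma 3.1** *Under (H2), for all $n\ge2$ and $g\in\mathcal G(k,Z)$, the median predictor satisfies*
$$R_n\le C R_n(g)+C\sqrt{k\log(nZ)/n}.$$

**Lemma 3.2** *Assume (H1), (H3), $E\varepsilon=0$ and $\sigma\le\kappa$. Let $n\ge\max(2,b,s)$ and $\theta\in[1/n,1]$. Here $m$ may be any map $F+a_0$ with $|a_0|\le2\kappa^2n$. If $b\le s\sqrt n$, there is $g\in\mathcal G(k,Z)$ with*
$$R_n(g)\le C\theta,\qquad Z\le n^C,\qquad k\le Cn\Delta_n\theta^{-d}\log n .$$
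*If $d=1$, the same holds with $k\le C(b+s)\theta^{-1}\log n$, and the condition $b\le s\sqrt n$ is not needed.*

The lower bounds share one construction. Write $\mathbb R^d=\mathbb R^k\times\mathbb R^h$ with $k\ge0$ and $h\ge1$, and $X_t=(V_t,Y_t)$. Take $\sigma=1$ and $\varepsilon=(\varepsilon',\varepsilon'')$ with independent components, where $\varepsilon'$ is symmetric and
$$\varepsilon''\sim\tfrac12N(0,I_h)+\tfrac12N(0,s^2I_h).$$
Then $m=F$. For a unit vector $e\in\mathbb R^h$ and maps $G,\Phi:\mathbb R^k\to\mathbb R^k$, let
$$F(v,y)=\big(G(v),\,f(\Phi(v),y)\,e\big).\tag{3.1}$$
If $f$ and $v\mapsto(G(v),\Phi(v))$ are 1-Lipschitz, so is $F$. The process $W_t=\Phi(V_t)$ does not depend on $f$. Put
$$\nu_t(\delta)=\#\{i<t:|W_i-W_t|_\infty\le\delta\}.$$

Let $\delta,a\in(0,1]$ and let $\Omega\subset\mathbb R^k$ be a product of intervals. Shift the cubic grid of side $\delta$ in $\mathbb R^d$ uniformly at random. Define
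$$f_{\delta,\Omega}=\sum_Q\omega_Q\psi_Q,\qquad\psi_Q=\tfrac a2\operatorname{dist}_\infty(\cdot,Q^c),$$
where $Q$ runs over the grid cubes contained in $\Omega\times[2s,5s]^h$ and the $\omega_Q$ are independent uniform signs. This function is $(a/2)$-Lipschitz for $|\cdot|_\infty$ and vanishes at $y=0$. By default, $a=1$ and $\Omega=\mathbb R^k$.

**Lemma 3.3** *Let $f=f_{\delta,\Omega}+f_0$ with $|f|\le1$. The pair $(f_0,G)$ may be random, but is independent of the grid, the signs and the noise. There are $c_0,c>0$, depending only on $d$, with the following property. Suppose that $t\ge1$ and that, with probability at least $1/2$,*
$$\operatorname{dist}_\infty(W_t,\Omega^c)>\delta\quad\text{and}\quad\nu_t(\delta)\le c_0s^h\delta^{-h-2}.$$
*Then every predictor has $E\min(|\hat X_{t+1}-F(X_t)|,\delta)\ge ca\delta$, where the expectation includes the choice of $F$.*

We take $f_0=0$ unless otherwise stated.

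**Proof of Theorem 1.1** Let $\theta=(\Delta_n\log^2n)^{1/(d+2)}$. We may assume $\Delta_n<1$ and $\theta\le1$, since $R_n\le1$. Then $s\le n$ and $b\le\sqrt n$. Also $|\alpha_0|\le E|\varepsilon-\alpha_0|+E|\varepsilon|\le2E|\varepsilon|$. So Lemmas 3.1 and 3.2 apply, and
$$R_n\le C\theta+C(\Delta_n\theta^{-d}\log^2n)^{1/2}\le C\theta .$$
For $d=1$, argue in the same way with $\theta^3=(b+s)n^{-1}\log^2n$. □

**Proof of Theorem 1.2** (i) Take $k=1$, $h=d-1$ and $\varepsilon'\sim N(0,1)$. Put $\rho=1-1/n$, $G(v)=\rho v+b$ and $\Phi(v)=v/\sqrt n$. Since $\rho^2+1/n\le1$, (H1) holds.

Recall that $\rho^n\ge1/4$. For $1\le j\le t<n$, the variable $V_t-V_{t-j}$ is Gaussian, with mean at least $bj/4$ and variance in $[j/16,2j]$. Hence, for every $L>0$,
$$\sum_{j=1}^tP(|V_t-V_{t-j}|\le L)\le\frac{8L}b+C\sum_{j\ge1}\frac L{\sqrt j}e^{-b^2j/256}\le\frac{CL}b.\tag{3.2}$$
Thus $E\nu_t(\delta)\le C\delta\sqrt n/b$. By Markov's inequality, Lemma 3.3 applies for $1\le t<n$ with
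$$\delta^{d+2}=c\min(1,bs^{d-1}/\sqrt n).$$
This gives the second term of $\Delta_n$. For the first term take $k=0$ and $h=d$. Then $\nu_t\le n$, and Lemma 3.3 applies with $\delta^{d+2}=c\min(1,s^d/n)$. This last argument is also valid for $d=1$.

It remains to obtain both terms from one noise law. Take $\varepsilon'\sim\frac12N(0,1)+\frac12N(0,s^2)$, independent of $\varepsilon''\in\mathbb R^{d-1}$.

- Given the mixture labels of $\varepsilon'$, the difference $V_t-V_{t-j}$ is Gaussian with mean at least $bj/4$ and variance at most $2s^2j$. Its variance is at least $(j+(s^2-1)B_j)/16$, where $B_j$ is binomial$(j,1/2)$. The term $j$ in (3.2) is therefore at most $CL(s^{-1}j^{-1/2}+e^{-cj})e^{-cb^2j/s^2}$ for $j>8L/b$. The contribution $e^{-cj}$ comes from the event $B_j<j/4$. On that event we use instead that a Gaussian density is at most $1/u$ at distance $u$ from its mean, which gives $CLe^{-cj}/(bj)$. The sum is again at most $CL/b$.
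- For $k=0$, the proof of Lemma 3.3 uses only the two properties of the noise listed at its beginning. The product law has both.

(ii) We may assume $\eta<1/4$. Take $s=k=1$, $\varepsilon'\sim N(0,1)$ and
$$G(v)=v+1+(1+v_+)^{-2\eta},\qquad\Phi(v)=\sqrt\eta\,(1+v_+)^{1/2-\eta}.$$
Then $G'^2+\Phi'^2\le1$ almost everywhere, and $G$ has no fixed point. Constants may now depend on $\eta$. Let
$$n_j=100^j,\qquad\Omega_j=\Phi([n_j/4,3n_j]),\qquad\delta_j^{d+2}=cn_j^{-1/2-\eta}.$$
Let $f=\sum_jf_{\delta_j,\Omega_j}$, with independent terms. The $\Omega_j$ are disjoint, so $F$ is 1-Lipschitz.

Let $j$ be large and $n_j/2\le t<n_j$. With probability at least $3/4$ we have $V_t\in[n_j/3,5n_j/2]$. On this event $\operatorname{dist}(W_t,\Omega_j^c)>1$, and $|W_i-W_t|\le\delta_j$ forces $V_t-V_i\le C\delta_jn_j^{1/2+\eta}$. But $V_t-V_i$ is at least $t-i$ plus an $N(0,t-i)$ variable. So the expectation of $\nu_t(\delta_j)$ on this event is at most $C\delta_jn_j^{1/2+\eta}$, and Lemma 3.3 applies, with $f_0$ the sum of the other terms.

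Consequently
$$T_j(F)=\frac1{n_j\delta_j}\sum_{t<n_j}E_F\min(|\hat X_{t+1}-F(X_t)|,\delta_j)\in[0,1]$$
has mean at least $c$ over $F$. By Fatou's lemma, some $F$ has $\limsup_jT_j(F)\ge c$. Since $R_{n_j}\ge\delta_jT_j(F)$, this proves (ii). □

**Proof of Theorem 1.3** Constants may here depend on the law of $\varepsilon$.

(i) Choose $p'$ with $\max(1,2-2/d)<p'<p$, and let $T=n^{1/p'}$. With an independent Bernoulli variable $\chi$ of mean $T^{-p}$, set
$$\tilde\varepsilon=\varepsilon1_{\{|\varepsilon|\le T\}}+\chi\,T^pE[\varepsilon1_{\{|\varepsilon|>T\}}].$$
Then $E\tilde\varepsilon=0$, $E|\tilde\varepsilon|^2\le CT^{2-p}$ and $P(\tilde\varepsilon\neq\varepsilon)\le CT^{-p}$.

So $\tilde\varepsilon$ satisfies (H3) with $s=Cn^{1/p'-1/2}$. For this $s$, $\Delta_n$ is bounded by a negative power of $n$. Apply Lemma 3.2 to the chain driven by $\tilde\varepsilon$, keeping the original $m$. The two chains agree up to time $n$, except on an event of probability at most $CnT^{-p}$. Lemma 3.1, applied to the original chain, now gives
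$$R_n\le Cn^{1-p/p'}+C(\Delta_n\log^2n)^{1/(d+2)}$$
for large $n$.

(ii) Let $J=\lfloor d/2\rfloor-1$ and choose $\alpha\in(p,2J/(J+1))$. Take $s=1$ and $k=2J+1$, and identify $\mathbb R^k$ with $\mathbb R\times\mathbb C^J$. With $\rho=1-1/n$ and independent uniform angles $\vartheta_l$, let
$$G(v)=(\rho v^0+1,\ \rho e^{\mathrm i\vartheta_1}v^1,\dots,\rho e^{\mathrm i\vartheta_J}v^J),\qquad\Phi(v)=v/\sqrt n .$$
The components of $\varepsilon'$ are independent. The first is $N(0,1)$ and the others are standard isotropic $\alpha$-stable.

Let $n/2\le t<n$ and $1\le j\le t$. Given the angles, $V^l_t-V^l_{t-j}$ is isotropic stable, and the $\alpha$-th power of its scale is
$$\sum_{i<j}\rho^{\alpha i}+|1-\rho^je^{\mathrm ij\vartheta_l}|^\alpha\sum_{i<t-j}\rho^{\alpha i}\ \ge\ cn|\sin j\vartheta_l|^\alpha .$$
Put $\zeta=n^{1/2-1/\alpha}$. Stable densities are bounded, so
$$P(|V_t^l-V^l_{t-j}|\le2\sqrt n)\le E\min\big(1,C\zeta^2/\sin^2j\vartheta_l\big)\le C\zeta .$$
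By independence and (3.2), $E\nu_t(1)\le C\sqrt n\,\zeta^J$. This tends to 0 by the choice of $\alpha$. Apply Lemma 3.3 with $\delta=1$. □

**Proof of Theorem 2.1** Take $s=k=1$, $\varepsilon'\sim N(0,1)$, $G(v)=v+1$ and $\Phi(v)=\lambda v$ with $\lambda>0$. Then $\sup_tE\nu_t(1)<\infty$, so Lemma 3.3 applies to all $t\ge1$ with one small $\delta$. By Fatou's lemma, every predictor has $\limsup R_n>0$ for some realization of $F$. It remains to arrange that $F\in\mathcal F$.

In case (a), take $\lambda^2=L^2-1$.

In case (b), the unit sphere of the norm $\|\cdot\|$ contains a segment $[u-w,u+w]$ with $w\neq0$. Let $v$ be a linear form of norm 1 with $v(u)=1$. Then $v(w)=0$. Choose linear coordinates $(v,y)$ in which $u=(1,0)$ and $w=(0,e)$, and carry out the construction in them with $\lambda=1$. The unit ball contains $\pm u\pm w$, so increments satisfy $\|\Delta F\|\le\max(|\Delta v|,|\Delta f|)$. This is at most $\|\Delta x\|$ if $a$ is small enough. □

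We turn to the lemmas.

**Proof of Lemma 3.1** Let $H(e)=E\operatorname{sgn}(e+\varepsilon-\alpha_0)$. Since $\varepsilon$ has no atom, $H(0)=0$. We claim that
$$|H(e)|\le C\ell(e),\qquad\langle H(e),\operatorname{sgn}e\rangle\ge c\,\ell(e).\tag{3.3}$$
For $d\ge2$, the first bound follows from
$$|\operatorname{sgn}(x+e)-\operatorname{sgn}x|\le2\min(1,|e|/|x|)\tag{3.4}$$
and $E|\varepsilon-\alpha_0|^{-1}\le C$. For $d=1$, use $|H(e)|\le2P(|\varepsilon-\alpha_0|\le|e|)$.

For the second bound, write $e=r\omega$ with $|\omega|=1$. The quantity $\langle\operatorname{sgn}(x+r\omega)-\operatorname{sgn}x,\omega\rangle$ is nonnegative and nondecreasing in $r$. So it suffices to treat $r\le T=1/(2\kappa)$, and to integrate over the cylinder of points $x=x'+u\omega$ with $x'\perp\omega$ and $|x'|,|u|\le T$. There the density of $\varepsilon-\alpha_0$ is at least $1/\kappa$. With $\phi(u)=u(u^2+|x'|^2)^{-1/2}$,
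$$\int_{-T}^T(\phi(u+r)-\phi(u))\,du=\int_T^{T+r}\phi-\int_{-T}^{-T+r}\phi\ \ge\ r/\sqrt2 .$$
This proves (3.3).

Let $K=k\log(nZ)$. We may assume $K\le n$. Take $l=\lceil\sqrt{n/K}\rceil+1$ and $\gamma=(k,Z,l,g)$, so that $\log(1/w_0(\gamma))\le CK$. Put $r_t=\langle u_t(\gamma),\operatorname{sgn}(X_{t+1}-\hat X_{t+1})\rangle$.

By (1.1) the total weight is constant, so $w_n(\gamma)\le1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_{t<n}r_t\le CKl+n/l\le C\sqrt{nK}.\tag{3.5}$$
Let $e_t=m(X_t)-\hat X_{t+1}$ and $e_t'=g(t,X_t)-m(X_t)$. The conditional mean of $r_t$ given the past is $\langle u_t(\gamma),H(e_t/\sigma(X_t))\rangle$. By (3.4),
$$|u_t(\gamma)-\operatorname{sgn}e_t|\,\ell(e_t)\le2\ell(e'_t),$$
and this also holds when $e_t+e_t'=0$. By (3.3), the conditional mean is therefore at least $c\ell(e_t)-C\ell(e_t')$. Take expectations in (3.5). □

**Proof of Lemma 3.3** We use two properties of the noise.

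- The Kullback divergence between two translates of the law of $\varepsilon''$ which differ by $u$ is at most $|u|^2/2$. This follows from convexity.
- For $i\ge1$, the conditional density of $Y_i$ given the past lies between $cs^{-h}$ and $Cs^{-h}$ on $[2s,5s]^h$.

We follow Assouad's method [1]. Condition on $f_0$, $G$, the grid and the whole path $V$. The event in the statement is independent of the grid. So, with probability at least $2^{-k-1}$, it occurs and $W_t$ lies in the concentric cube of half side of its grid cube $Q'$. Assume this.

There are at least $(s/\delta)^h$ grid cubes $Q''\subset[2s,5s]^h$. Fix one, let $Q=Q'\times Q''$, and fix all signs except $\omega_Q$. The two resulting laws $P_\pm$ of $(Y_0,\dots,Y_{t-1})$ have divergence at most $C\delta^2\nu_t(\delta)(\delta/s)^h\le Cc_0$. For small $c_0$, Pinsker's inequality shows that $P_+\wedge P_-$ has mass at least $1/2$.

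Both laws of $(Y_0,\dots,Y_t)$ dominate the product of $P_+\wedge P_-$ with $cs^{-h}$ times Lebesgue measure on the concentric half cube of $Q''$. There the two values of $F(X_t)$ differ by at least $a\delta/4$. Hence the event $\{Y_t\in Q''\}$ contributes at least $ca\delta(\delta/s)^h$ to the risk averaged over the signs. Sum over $Q''$. □

The proof of Lemma 3.2 rests on a geometric result. Note that $m$ and $F$ have the same defect. For $S\subset\mathbb R^d$, let $\operatorname{osc}S=\sup_{S\times S}D$.

A *$\tau$-atlas* of $S$ is a finite family of *charts* $(M,o,A,a)$ with entries in $\mathbb G_Z$ such that:

- the sets $\{|Mx-o|\le1\}$ cover $S$;
- $|m(x)-Ax-a|\le\tau$ whenever $x\in S$ and $|Mx-o|\le1$.

**Lemma 3.4** *Let $m$ be 1-Lipschitz, $r,R\ge1$ and $0<\delta\le1$. Let $S\subset B(0,R)$ be compact, with $\operatorname{osc}S\le r^2$. If $Z\ge C(1+|m(0)|)rR^2/\delta$, then $S$ has a $C\delta$-atlas with at most $C(r/\delta)^d$ charts.*

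We need some preparation. For a Euclidean norm $|\cdot|_*$ on $\mathbb R^d$, let $q(x,y)=|x|_*^2-|y|^2$, and let $B$ be the associated bilinear form on $\mathbb R^{2d}$. For $f:\mathbb R^d\to\mathbb R^d$, write $z_x=(x,f(x))$ and $D(x,x')=q(z_x-z_{x'})$. We call $f$ *admissible* if $D\ge0$, and define $\operatorname{osc}$ as above. The original defect corresponds to $|\cdot|_*=|\cdot|$ and $f=m$.

For convex weights $\lambda_i$ and $\bar z=\sum\lambda_iz_i$, every quadratic form satisfies
$$\sum_i\lambda_iq(z-z_i)=q(z-\bar z)+\tfrac12\sum_{i,j}\lambda_i\lambda_jq(z_i-z_j).\tag{3.6}$$
If $f$ is admissible, $x_0\in S$ and $\operatorname{osc}S\le V$, polarization and bilinearity give
$$|B|\le V\ \text{ on }\mathcal Z\times\mathcal Z,\qquad\mathcal Z=\overline{\operatorname{conv}}\{\pm(z_x-z_{x_0}):x\in S\}.\tag{3.7}$$
In particular, $|q(z-z')|\le4V$ for $z,z'$ in the convex hull of the graph over $S$.

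Finally, a compact set of vectors contains a basis of its span in which all its elements have coordinates in $[-1,1]$: choose the basis maximizing the absolute determinant. We call it a *maximal basis*.

**Lemma 3.5** *Let $f$ be admissible and $S$ bounded, with $\operatorname{osc}S\le V$. Then $f$ is within $(d+2)\sqrt V$ of an affine map on $\overline{\operatorname{conv}}\,S$.*

**Proof** We may take $S$ compact. Fix $x_0\in S$ and a maximal basis $(x_i-x_0)$ of $S-x_0$. Let $\mathsf A$ be an affine map equal to $f$ at $x_0$ and at the $x_i$. For $x\in S$, the vector $(0,f(x)-\mathsf A(x))$ lies in $(d+1)\mathcal Z$. So $|f(x)-\mathsf A(x)|\le(d+1)\sqrt V$ by (3.7).

If $x=\sum\lambda_iy_i$ is a convex combination of points of $S$, then (3.6) with $z=z_x$ gives $|f(x)-\sum\lambda_if(y_i)|^2\le V/2$. The two bounds prove the lemma. □

**Lemma 3.6** *Let $T\subset\mathbb R^{2d}$ be bounded, with $|q(z-z')|\le V$ for all $z,z'\in T$. Then $T$ splits into at most $C(1+\sqrt V/\delta)^d$ classes, within each of which $q(z-z')\le\delta^2$.*

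**Proof** We may take $T$ compact. Use coordinates $\xi(z)$ in a maximal basis of $T-z_0$, where $z_0\in T$. The matrix of $q$ in this basis has entries bounded by $3V/2$. It has at most $d$ positive eigenvalues, because $q$ is negative definite on $\{0\}\times\mathbb R^d$. If $\Pi$ is the projection on the corresponding eigenspaces, then
$$q(z-z')\le3dV\,|\Pi\xi(z)-\Pi\xi(z')|^2 .$$
The points $\Pi\xi(z)$ lie in a ball of radius $\sqrt{2d}$ and dimension at most $d$. Cut this ball into sets of diameter $\delta/\sqrt{3dV}$. □

The next lemma modifies $m$ outside $S$ so that the defect stays small in a neighbourhood of $S$. The extension step follows the classical arguments of Kirszbraun and of Debrunner and Flor [6].

**Lemma 3.7** *In the setting of Lemma 3.4, let $x_0\in S$. There are Euclidean norms $\|\cdot\|$ and $|\cdot|_*\le CrR|\cdot|$, and a map $f$ which equals $m$ on $S$, whose defect relative to $|\cdot|_*$ satisfies*
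$$D(x,x')\ge r^2\|x-x'\|^2\ \text{ for all }x,x',\qquad\operatorname{osc}\{x:\|x-x_0\|\le\sqrt d+1\}\le Cr^2 .$$
*Moreover $\|x-x_0\|\le\sqrt d$ on $S$.*

**Proof** Translate so that $x_0=0$ and $m(0)=0$. Then $S\subset B(0,2R)$. Let $q_0(x,y)=|x|^2-|y|^2$.

Let $\mathcal V$ consist of the graph of $m$ over $S$ and the vectors $(e_l/2R,0)$, where $(e_l)$ is the canonical basis. By (3.7) and $r\ge1$, the bilinear form of $q_0$ is bounded by $r^2$ on the symmetric convex hull $\mathcal Z'$ of $\mathcal V$.

Choose $v_1,\dots,v_d\in\mathcal V$ whose first components form a maximal basis for the first components of $\mathcal V$. Let $\xi(x)$ be the coordinates in this basis, and put
$$\|x\|=|\xi(x)|,\qquad Lx=\sum_i\xi_i(x)v_i .$$
Then $\|x\|\le2dR|x|$ everywhere and $\|x\|\le\sqrt d$ on $S$. The first component of $Lx$ is $x$, and $Lx\in\sqrt d\,\|x\|\mathcal Z'$. Hence the form
$$q_1(x,y)=q_0(x,y)+dr^2\|x\|^2$$
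satisfies $q_1(Lx)\ge0$. For $x\in S$, write $(x,m(x))=Lx+(0,w_x)$. Let $W$ be the convex hull of the $w_x$. It is compact, and $\{0\}\times W\subset(d+1)\mathcal Z'$.

By Zorn's lemma there is a maximal set $\Gamma\subset\{Lx+(0,w):x\in\mathbb R^d,\ w\in W\}$ which contains the graph of $m$ over $S$ and satisfies $q_1\ge0$ on $\Gamma-\Gamma$. It is the graph of a function $f$, since $q_1(0,y)=-|y|^2$.

We show that $f$ is defined at every $x$. Given finitely many points $z_i=Lx_i+(0,w_i)$ of $\Gamma$, the function
$$(w,\lambda)\mapsto\sum_i\lambda_iq_1(Lx+(0,w)-z_i)$$
is concave in $w\in W$ and linear in the convex weights $\lambda$. By (3.6) it is nonnegative at $w=\sum\lambda_iw_i$. The minimax theorem gives $w\in W$ with $q_1(Lx+(0,w)-z_i)\ge0$ for all $i$. By compactness, one $w$ works for all of $\Gamma$. By maximality, $Lx+(0,w)\in\Gamma$.

Put $|x|_*^2=|x|^2+(d+1)r^2\|x\|^2$. The lower bound on $D$ follows from $q_1\ge0$ on $\Gamma-\Gamma$. If $\|x\|\le\sqrt d+1$, then $z_x\in C\mathcal Z'$, which gives the upper bound. □

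**Proof of Lemma 3.4** We work with $f$, $q$ and $D$ from Lemma 3.7. Let $\Lambda=CrR$ be such that $|\cdot|_*\le\Lambda|\cdot|$. For $x\in S$, put
$$N_x=\{x+v:\ D(x+v,x-v)\le\delta^2\}.$$
These sets imitate the Macbeath regions of convex geometry (see [3]). Each $N_x$ is compact and symmetric about $x$. It contains $B(x,\delta/2\Lambda)$ and is contained in $\{y:\|y-x\|\le1\}$.

*Step 1: $\operatorname{osc}N_x\le2\delta^2$.* Let $x+v$ and $x+v'$ lie in $N_x$. The midpoints of $[z_{x-v},z_{x+v}]$ and $[z_{x-v'},z_{x+v'}]$ have the same first component, so $q\le0$ on their difference. Applying (3.6) twice,
$$\sum_{\pm,\pm}D(x\pm v,x\pm v')\le D(x+v,x-v)+D(x+v',x-v')\le2\delta^2 .$$
All four terms on the left are nonnegative, which proves the claim.

*Step 2: grouping the regions.* Let $K_x$ be the convex hull of the graph over $N_x$, and $\zeta_x$ its centroid in its affine hull. By Lemma 3.7 and (3.7), $|q(\zeta_x-\zeta_y)|\le Cr^2$ for $x,y\in S$. Lemma 3.6 splits $S$ into at most $C(r/\delta)^d$ classes within which $q(\zeta_x-\zeta_y)\le\delta^2$.

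Fix a class $\mathcal C$ and let $U=\bigcup_{x\in\mathcal C}N_x$. We claim that
$$\operatorname{osc}U\le C_1\delta^2,\qquad C_1=17(2d+1)^2.\tag{3.8}$$
For $x,y\in\mathcal C$, consider on $K_x\times K_y$ the function
$$\varphi(z,z')=q(z-z')-q(z-\zeta_x)-q(z'-\zeta_y)+16\delta^2 .$$
It is affine in each variable. By Step 1 and (3.7), $\varphi(z,z')\ge q(z-z')$. So $\varphi$ is nonnegative on pairs of graph points, and hence on all of $K_x\times K_y$.

By the Minkowski–Radon inequality, a nonnegative affine function on a compact convex set of dimension $j$ is at most $j+1$ times its value at the centroid. Apply this in each variable. Since $\varphi(\zeta_x,\zeta_y)\le17\delta^2$, we obtain (3.8).

*Step 3: the class lies deep inside $K=\overline{\operatorname{conv}}\,U$.* Let $\lambda=2C_1$, $x\in\mathcal C$ and $y\in U$. We claim that $x-(y-x)/\lambda\in N_x$.

Otherwise, by continuity, there is $u>\lambda$ such that $v=(y-x)/u$ satisfies $D(x+v,x-v)=\delta^2$. Then $x-v\in U$. The point $x+v$ is the convex combination of $x-v$ and $y$ with weight $2/(u+1)$ on $y$. So (3.6) and (3.8) give
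$$\delta^2=D(x+v,x-v)\le\frac2{u+1}D(x-v,y)\le\frac{2C_1}{u+1}\delta^2<\delta^2,$$
which is absurd.

It follows that $x-(y-x)/\lambda\in K$ for all $y\in K$. Also $x+(y'-x)/\lambda\in K$ for all $y'\in K$, by convexity. Taking midpoints,
$$x+\tfrac1{2\lambda}(K-K)\subset K\qquad\text{for all }x\in\mathcal C.\tag{3.9}$$

*Step 4: the charts.* By John's theorem there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset K-K\subset\sqrt d\,\mathcal E$. Write $\mathcal E=\{v:|Mv|\le4\lambda\}$. The set $M\mathcal C$ has diameter at most $4\lambda\sqrt d$. So $\mathcal C$ is covered by at most $C$ sets $\{|M(x-x_i)|\le1/2\}$ with $x_i\in\mathcal C$.

By (3.9), the larger sets $\{|M(x-x_i)|\le2\}$ lie in $K$. By (3.8) and Lemma 3.5, $f$ is within $C\delta$ of an affine map $Ax+a$ on $K$.

Since $K$ contains a ball of radius $\delta/2\Lambda$ and $f$ is $\Lambda$-Lipschitz, the operator norms of $M$ and $A$ are at most $C\Lambda/\delta$ and $C\Lambda$. Thus the entries of $M$, $o=Mx_i$, $A$ and $a$ are at most $Z$ in absolute value. Rounding them to $\mathbb G_Z$ changes $Mx-o$ and $Ax+a$ by at most $CR/Z\le\delta/2$ on $B(0,R)$. As $f=m$ on $S$, the rounded charts form the required atlas. □

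The next lemma passes from a bound on the mean defect to a bound on large sets. We return to the original defect $D$.

**Lemma 3.8** *Let $\mu$ be a probability measure with a second moment, and let $v=\frac12\iint D\,d\mu\,d\mu$. There is a continuous function $\varrho\ge0$ on $\operatorname{supp}\mu$ such that*
$$D(x,y)\le(\varrho(x)+\varrho(y))^2,\qquad\int\varrho\,d\mu\le4d\sqrt v .$$

**Proof** Let $\tilde z_x=z_x-\int z\,d\mu$. We have $q(\tilde z_x)=\int D(x,\cdot)\,d\mu-v$. By polarization,
$$\iint|B(\tilde z_x,\tilde z_y)|\,d\mu\,d\mu\le4v .$$
Let $E$ be the span of the $\tilde z_x$, $x\in\operatorname{supp}\mu$. Equip its dual with the norm $\int|\phi(\tilde z_x)|\,d\mu$. Auerbach's lemma gives a basis $(\phi_i)$ of unit vectors whose dual basis $(e_i)$ in $E$ satisfies $|\phi(e_i)|\le\int|\phi(\tilde z_x)|\,d\mu$ for every linear form $\phi$.

Using this twice, $|B(e_i,e_j)|\le4v$. Expanding $z_x-z_y$ in the basis $(e_i)$ shows that $\varrho(x)=2\sqrt v\sum_i|\phi_i(\tilde z_x)|$ has both properties. □

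**Proof of Lemma 3.2** *Step 1: the mean defect.* We use a noisy form of the classical fact, basic to nonlinear ergodic theory [2], that $|x_{t+j}-x_t|$ decreases along an orbit.

Let $x_t=F^t(0)$, so that $|x_{t+1}-x_t|\le b$. Since the noise is centered,
$$E|X_{t+1}-x_{t+1}|^2\le E|X_t-x_t|^2-ED(X_t,x_t)+\kappa^3s^2.\tag{3.10}$$
Hence $E|X_j|^2\le2b^2j^2+Cs^2j$. With $R=Cn^3$, we get $P(|X_t|>R)\le1/n$ for $t<2n$.

Let $N=\min(n,\lfloor s\sqrt n/b\rfloor)$, so that $s^d/N\le2\Delta_n$. Let $X'$ be an independent copy of $X$. Then
$$E|X_{t+j+1}-X'_{t+1}|^2\le E|X_{t+j}-X'_t|^2-ED(X_{t+j},X'_t)+2\kappa^3s^2 .$$
For $0\le j<N$, summation gives
$$\sum_{t<2n}ED(X_{t+j},X'_t)\le E|X_j|^2+Cns^2\le Cns^2.\tag{3.11}$$

Cover $\{0,\dots,n-1\}$ by $\lceil n/N\rceil$ consecutive windows $I$ of length $N$. Let $\mu_I$ be the average of the laws of $X_t$, $t\in I$. Let $v_I$ and $\varrho_I$ be given by Lemma 3.8. Summing (3.11) over $j$ yields $N^2\sum_Iv_I\le CNns^2$. By the Cauchy–Schwarz inequality, $h_I=s+4d\sqrt{v_I}$ satisfies
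$$\sum_Ih_I\le Csn/N.\tag{3.12}$$

*Step 2: one window.* Put $\theta_I=\theta h_I/s$. If $\theta_I>1$, we use no patch for $I$. Otherwise, for each $j\ge0$ with $\delta_j=2^j\theta_I\le1$, let
$$S_j=\{x\in\operatorname{supp}\mu_I:\ |x|\le R,\ \varrho_I(x)\le2^jh_I\}.$$
By Lemma 3.4 with $r=2^{j+1}h_I$, the set $S_j$ has a $\tau_j$-atlas with at most $C(s/\theta)^d$ charts, where $\tau_j\in\mathbb G_Z$ and $\tau_j\le C\delta_j$. All the parameters are polynomial in $n$, so one $Z\le n^C$ serves for all $I$ and $j$.

Turn each chart into a patch with time interval $I$ and radius $\tau_j$. List the patches by increasing level $j$. There are at most $C(s/\theta)^d\log n$ of them.

Let $t\in I$ and $x\in S_j$. The sets $S_i$ increase with $i$. So the ball of every active patch of level $i\ge j$ contains $m(x)$. At least one patch of level $j$ is active, and after it $|y-m(x)|\le2\tau_j$. Later projections do not increase this distance. Therefore, for $x\in\operatorname{supp}\mu_I$,
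$$\ell(g(t,x)-m(x))\le C\theta_I\big(1+\varrho_I(x)/h_I\big)+1_{\{|x|>R\}} .$$
This also holds when $x$ lies in no $S_j$, since then $|x|>R$ or $\theta_I\varrho_I(x)/h_I>1/2$. Integrating, the mean loss on $I$ is at most $C\theta_I$. The same bound is trivial when $\theta_I>1$.

*Step 3: all windows.* Concatenate the lists, adding one inactive patch so that the list is not empty. By (3.12),
$$R_n(g)\le C\frac Nn\sum_I\theta_I\le C\theta,\qquad k\le C\frac nN\Big(\frac s\theta\Big)^d\log n\le Cn\Delta_n\theta^{-d}\log n .$$

*Step 4: the case $d=1$.* The functions $u(x)=x-F(x)$ and $w(x)=x+F(x)$ are continuous and nondecreasing, and
$$D(x,y)=|u(x)-u(y)|\,|w(x)-w(y)| .$$
The closed interval $J=\{|u|\le b\}$ contains every $x_t$. Let $\varrho(x)$ be the smallest of $|u(x)|$ and the numbers $|w(x)-w(y)|$, where $y$ is a finite endpoint of $J$.

If $x\in J$, then $\varrho(x)\le b$. Otherwise an endpoint of $J$ lies between $x$ and $x_t$. In both cases $\varrho(x)\le b+\sqrt{D(x,x_t)}$. By (3.10),
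$$\frac1n\sum_{t<n}E\varrho(X_t)\le h:=b+\kappa^{3/2}s .$$

For $r\ge1\ge\delta\ge 1/n$, the set $\{\varrho\le r\}\cap[-R,R]$ is covered by at most $Cr/\delta$ subintervals of $[-R,R]$, on each of which $u$ or $w$ varies by at most $\delta$. On the $2\delta$-neighbourhood of such an interval, $m$ is within $C\delta$ of an affine map of slope $\pm1$. Enlarging the intervals by $\delta$ and rounding gives a $C\delta$-atlas with $Z\le n^C$.

Now repeat Step 2 for the single window $\{0,\dots,n-1\}$, with $\varrho,h,\theta$ in place of $\varrho_I,h_I,\theta_I$. This uses at most $Ch\theta^{-1}\log n$ patches and gives $R_n(g)\le C\theta$. □
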